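\documentclass[twoside,american]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{babel}
\journal{}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\CI}{\mathit{CI}}
\newcommand{\HCI}{\overline{\mathit{CI}}}
\newcommand{\smax}{s_{\mathrm{MAX}}}
\newcommand{\smin}{s_{\mathrm{MIN}}}

\begin{document}
\begin{frontmatter}
\title{A short proof of a sufficient condition for the arithmetic
Heuristic Rating Estimation Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The arithmetic Heuristic Rating Estimation method obtains the weights of
$k$ out of $n$ alternatives from a linear system. Szybowski, Kułakowski and
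Mazurek proved that, for an irreducible and possibly incomplete comparison
matrix and $1<k<n$, the system is uniquely solvable if Harker's consistency
index of these $k$ alternatives lies below a certain threshold. We prove
their theorem in a few lines, using only the definition of an eigenvalue:
once denominators are cleared, the matrix of the system is $nI-H$, where $H$
is the matrix defining the index. The argument also raises the threshold to
$(n-k)/(k-1)$, removing its dependence on the numbers of missing
comparisons. As in the original proof, these comparisons are counted in the
same way in the system and in the index. An example shows that this
requirement cannot be dropped.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Pairwise comparison (PC) methods build a ranking from judgments that involve
two alternatives each. In the best known of them, the Analytic Hierarchy
Process \cite{Saaty}, the weights form the principal eigenvector of the
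matrix of judgments, and the principal eigenvalue measures how far the
judgments contradict one another. Harker \cite{Harker} carried this approach
over to matrices with missing entries.

The Heuristic Rating Estimation (HRE) method \cite{HRE} is meant for problems
in which some alternatives, called references, already have weights. Each of
the other $k$ weights is required to be a mean of the estimates supplied by
the remaining $n-1$ alternatives. Both the arithmetic mean \cite{HRE} and the
geometric mean \cite{Geom} lead to a linear system, and in the arithmetic
variant this system can be singular.

Several conditions that exclude singularity are known. For complete data,
Kułakowski \cite{Notes} used M-matrices to show that a small Koczkodaj index
guarantees a unique positive solution. Kułakowski, Kędzior, Szybowski and
Mazurek \cite{Mean} extended HRE to incomplete data and gave conditions based
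on diagonal dominance. The closest work to ours is that of Szybowski,
Kułakowski and Mazurek \cite{SKM}. Their main result
\cite[Theorem 19]{SKM} states that, for an irreducible PC matrix and $1<k<n$,
the arithmetic system has a unique solution if
\begin{equation}
\HCI(C_k)<\frac{n-k-\smax+\smin}{k-1}.\label{eq:old}
\end{equation}
Here $\HCI(C_k)$ is Harker's index for the non-reference alternatives, and
$\smax$, $\smin$ are the largest and the smallest number of entries missing
from one of their rows. The proof passes from Harker's matrix to the matrix
of the system through two further matrices. It uses the monotonicity of the
spectral radius twice, the Perron--Frobenius theorem and the Neumann series.

The purpose of this note is to replace that argument with one identity. Let
$H_k$ be the matrix that defines the index, with missing entries counted as
they are in the system. Rescaling the rows of the system turns its matrix
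into $nI_k-H_k$, and (\ref{eq:old}) implies that all eigenvalues of $H_k$ have
modulus less than $n$. This is the whole proof, and it shows that the term
$-\smax+\smin$ can be deleted from (\ref{eq:old}).

The ingredients are not new. For complete data the identity is, up to a
scalar, the one used in \cite[Theorem 14]{SKM}. For incomplete data the
equations appear without denominators in \cite[Section 4]{Mean}, and their
treatment of missing entries goes back to Harker \cite{Harker}. Our
contribution is to recognize Harker's matrix in these equations, which makes
all spectral estimates unnecessary.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:complete} shows
the idea for complete matrices. Section \ref{sec:incomplete}, which does not
depend on it, contains the main proof (Theorem \ref{thm:main} and Corollary
\ref{cor:skm}), followed by some consequences and examples. A summary closes
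the note.

\section{Preliminaries}\label{sec:pre}

\subsection{Pairwise comparisons}

A PC matrix for alternatives $a_1,\ldots,a_n$ is an $n\times n$ matrix
$C=[c_{ij}]$ with $c_{ii}=1$. For $i\neq j$, either $c_{ij}=1/c_{ji}>0$, or
the comparison is missing and $c_{ij}=c_{ji}={?}$. We put $d_{ij}=c_{ij}$ if
$c_{ij}$ is known and $d_{ij}=0$ otherwise.

\begin{defn}
The graph of $C$ has vertices $1,\ldots,n$ and an edge for each known
comparison of two distinct alternatives. The matrix $C$ is \emph{irreducible}
if this graph is connected. It is \emph{consistent} if there is a positive
vector $v$ such that $c_{ij}=v_i/v_j$ for all known entries.
\end{defn}

Throughout, $1\leq k<n$. The weights $w(a_{k+1}),\ldots,w(a_n)>0$ are given,
and the vector $w=(w(a_1),\ldots,w(a_k))^T$ is sought. The leading $k\times k$
block of $C$ is denoted by $C_k$, and the $k\times k$ identity matrix by $I_k$.

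\subsection{Inconsistency measures}

The spectral radius $\rho(M)$ of a square matrix $M$ is the largest modulus of
its eigenvalues. For $k>1$ and complete $C_k$, Saaty's index \cite{Saaty} is
\[
\CI(C_k)=\frac{\rho(C_k)-k}{k-1}.
\]
For incomplete data, let $s_i$ be the number of entries missing from row $i$
(Section \ref{sec:incomplete} specifies how they are counted). Harker's
$k\times k$ matrix $H_k=[h_{ij}]$ and, for $k>1$, his index \cite{Harker} are
\begin{equation}
h_{ij}=\begin{cases}
1+s_i, & i=j,\\
d_{ij}, & i\neq j,
\end{cases}
\qquad\qquad
\HCI(C_k)=\frac{\rho(H_k)-k}{k-1}.\label{eq:harker}
\end{equation}

\subsection{Facts from linear algebra}

The main proof needs only that $nI_k-M$ is singular exactly when $n$ is an
eigenvalue of $M$. The supplementary results and examples also use the
continuity of $\rho$ and two standard properties of a non-negative square
matrix $M$ \cite[Chapter 8]{HJ}:
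\begin{itemize}
\item[(F1)] $\rho(M)$ is an eigenvalue of $M$.
\item[(F2)] If $Mv=\lambda v$ for a positive vector $v$, then
$\rho(M)=\lambda$. In particular, if all row sums equal $\lambda$, then
$\rho(M)=\lambda$.
\end{itemize}

\section{Heuristic Rating Estimation Method - the complete case}
\label{sec:complete}

In this section all entries of $C$ are known.

\subsection{The arithmetic HRE}

The method of \cite{HRE} asks that
\[
w(a_i)=\frac{1}{n-1}\sum_{j\neq i}c_{ij}w(a_j),\qquad i=1,\ldots,k.
\]
This is a system $A_kw=b$, where $A_k$ has ones on the diagonal and the
entries $-c_{ij}/(n-1)$ elsewhere.

\begin{thm}[{\cite[Theorem 14]{SKM}}]
If $k=1$, or if $k>1$ and $\CI(C_k)<\frac{n-k}{k-1}$, then $A_k$ is
invertible.
\end{thm}

\begin{proof}
We have $A_1=[1]$. For $k>1$ the assumption reads $\rho(C_k)<n$, so
$(n-1)A_k=nI_k-C_k$ is invertible.
\end{proof}

\subsection{The geometric HRE}

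With the geometric mean \cite{Geom}, the logarithms of the weights satisfy a
system with the matrix $nI_k-J_k$, where all entries of $J_k$ equal $1$. Since
$\rho(J_k)=k<n$, this matrix is invertible, as is known from \cite{Geom} and
\cite[Theorem 17]{SKM}.

\section{Heuristic Rating Estimation Method - the incomplete case}
\label{sec:incomplete}

Now let $C$ be irreducible and possibly incomplete. In \cite{SKM} the symbol
$s_i$, $i\leq k$, is given two meanings:
\begin{itemize}
\item[(a)] the number of missing entries in row $i$ of $C_k$;
\item[(b)] the number of missing entries in row $i$ of $C$.
\end{itemize}
They agree when every comparison with a reference alternative is known, as in
the example given there. The proof in \cite{SKM} uses the same numbers $s_i$
in the system and in (\ref{eq:harker}). We do likewise, and we allow either
meaning. Under (a), $H_k$ is Harker's matrix of $C_k$. Under (b), it is the
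leading block of Harker's matrix of $C$. In both cases $n-1-s_i\geq1$, because
by irreducibility each row of $C$ has a known off-diagonal entry.

\subsection{The arithmetic incomplete HRE}

The method of \cite{Mean} replaces each unavailable estimate $c_{ij}w(a_j)$ by
$w(a_i)$ before averaging. The resulting system is
\begin{equation}
A_kw=b,\label{eq:system}
\end{equation}
where, for $i,j\leq k$,
\[
(A_k)_{ij}=\begin{cases}
1, & i=j,\\[2pt]
-\dfrac{d_{ij}}{n-1-s_i}, & i\neq j,
\end{cases}
\qquad
b_i=\frac{1}{n-1-s_i}\sum_{l=k+1}^{n}d_{il}w(a_l).
\]
If the two meanings of $s_i$ differ, it is (b) that describes this averaging.

\begin{thm}\label{thm:main}
Let $A_k$ and $H_k$ be formed with the same numbers $s_i$, taken from (a) or
from (b). Then $A_k$ is singular if and only if $n$ is an eigenvalue of $H_k$.
In particular, if $1<k<n$ and
\begin{equation}
\HCI(C_k)<\frac{n-k}{k-1},\label{eq:new}
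\end{equation}
then $A_k$ is invertible.
\end{thm}

\begin{proof}
Multiply row $i$ of $A_k$ by $n-1-s_i\neq0$. Its diagonal entry becomes
$n-(1+s_i)$, and its other entries become $-d_{ij}$. Hence
\[
\operatorname{diag}(n-1-s_1,\ldots,n-1-s_k)\,A_k=nI_k-H_k,
\]
which proves the first claim. By (\ref{eq:harker}), inequality (\ref{eq:new})
says that $\rho(H_k)<n$, and then $n$ is not an eigenvalue of $H_k$.
\end{proof}

Put $\smax=\max_{i\leq k}s_i$ and $\smin=\min_{i\leq k}s_i$.

\begin{cor}[{\cite[Theorem 19]{SKM}}]\label{cor:skm}
Let $A_k$ and $H_k$ be as in Theorem \ref{thm:main}. If $k=1$, or if $1<k<n$
and
\[
\HCI(C_k)<\frac{n-k-\smax+\smin}{k-1},
\]
then $A_k$ is invertible, and (\ref{eq:system}) has exactly one solution.
\end{cor}

\begin{proof}
We have $A_1=[1]$. For $k>1$ the assumption implies (\ref{eq:new}), since
$\smin\leq\smax$.
\end{proof}

This completes the proof of the main theorem of \cite{SKM}. The rest of the
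section is supplementary.

As noted in \cite{SKM}, the threshold in (\ref{eq:old}) need not be positive,
so it can fail to cover consistent data. For instance, let $n=5$ and $k=4$,
let all comparisons with $a_5$ be known, and let the graph of $C_4$ be a star.
Then $C_4$ is consistent and $\smax-\smin=2$, so that threshold equals $-1/3$.
Condition (\ref{eq:new}) covers such cases.

\begin{cor}
Suppose that all comparisons with reference alternatives are known and that
$C_k$ is consistent. Then $\rho(H_k)=k$ and $A_k$ is invertible.
\end{cor}

\begin{proof}
Write the known entries of $C_k$ as $v_i/v_j$ with $v$ positive. Then
\[
(H_kv)_i=(1+s_i)v_i+(k-1-s_i)v_i=kv_i.
\]
By (F2), $\rho(H_k)=k<n$, and Theorem \ref{thm:main} applies.
\end{proof}

If the graph of $C_k$ has no cycle, then $C_k$ is automatically consistent.
For every other graph the bound (\ref{eq:new}) is the best possible. This
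extends the two singular examples of \cite{SKM}, both of which have
$\smax=\smin$.

\begin{prop}
Let $3\leq k<n$, and let $G$ be a simple graph on $\{1,\ldots,k\}$ containing
a cycle. There is a PC matrix $C$, with all comparisons with references known,
such that $C_k$ has graph $G$, $\HCI(C_k)=\frac{n-k}{k-1}$, and $A_k$ is
singular.
\end{prop}

\begin{proof}
Choose an edge $\{p,q\}$ on a cycle of length $m\geq3$. Put $c_{pq}=t$ and
$c_{qp}=1/t$, and let all other known comparisons and all reference weights
equal $1$. For $t=1$ every row of $H_k$ sums to $k$, so $\rho(H_k)=k<n$. For
every $t>0$ the cycle gives
\[
k\,\rho(H_k)^m\geq\operatorname{tr}(H_k^m)\geq t,
\]
so $\rho(H_k)\to\infty$ as $t\to\infty$. By continuity, $\rho(H_k)=n$ for some
$t$. For this $t$ the index has the stated value, and $A_k$ is singular by
(F1) and Theorem \ref{thm:main}.
\end{proof}

Finally, the two meanings of $s_i$ must not be mixed. If (b) is used in $A_k$
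and (a) in the index, then even (\ref{eq:old}) does not imply invertibility.

\begin{example}
Let $n=5$, $k=3$, $w(a_4)=w(a_5)=1$ and $t=(3+\sqrt5)/2$, so that $t+1/t=3$.
Consider the irreducible matrix
\[
C=\begin{bmatrix}
1 & t & 1/t & 1 & ?\\
1/t & 1 & t & 1 & ?\\
t & 1/t & 1 & 1 & ?\\
1 & 1 & 1 & 1 & 1\\
? & ? & ? & 1 & 1
\end{bmatrix}.
\]
Under either meaning $\smax=\smin$, so the threshold in (\ref{eq:old}) is $1$.
The block $C_3$ is complete and has row sums $4$, so the index computed with
(a) equals $1/2$. However, (b) gives $s_1=s_2=s_3=1$, and each row of the
corresponding $A_3$ sums to $1-(t+1/t)/3=0$. Thus $A_3$ is singular. The index
computed with (b) equals $1$, in agreement with Theorem \ref{thm:main}.
\end{example}

\subsection{The geometric incomplete HRE}

The matrix of the geometric system \cite{Mean,SKM} has the diagonal entries
$n-1-s_i$. Its other entries are $-1$ for known comparisons and $0$ for
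missing ones. It therefore equals $nI_k-\widetilde H_k$, where
$\widetilde H_k$ is Harker's matrix formed after setting every known
comparison to $1$. Under (a), the meaning used in the proof of
\cite[Theorem 23]{SKM}, each row of $\widetilde H_k$ sums to $k$. So
$\rho(\widetilde H_k)=k<n$, and the matrix is invertible. This restates the
Gershgorin argument of \cite{SKM} in the present notation.

\section{Summary}

When missing comparisons are counted in the same way in both matrices, the
arithmetic HRE matrix is a row rescaling of $nI_k-H_k$. The sufficient
condition of Szybowski, Kułakowski and Mazurek then follows from the
definition of the spectral radius. For $1<k<n$ the same identity gives the
threshold $(n-k)/(k-1)$ for complete and irreducible incomplete matrices
alike. If all comparisons with references are known, this threshold cannot be
raised for any graph of $C_k$ that contains a cycle, and for the other graphs
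the system is always uniquely solvable.

\end{document}
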